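\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\qed}{\hfill\rule{1.1ex}{1.1ex}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{The Value of Dependence in Distributed Optimization\\ Over Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much communication a random network can save in distributed optimization by being dependent over time. The $n$ agents of a known connected undirected graph minimize an average of convex Lipschitz functions to accuracy $\eps$, in arbitrary dimension, using subgradient and proximal oracles. The links are activated by a random process that does not depend on the functions, and only messages are charged. We show that the least expected number of messages over networks with mixing time at most $\tau$ is $n+\Lambda_\tau/\eps$, where $\Lambda_\tau$ is an explicit packing parameter of the graph. This holds up to a polylogarithmic factor in the number of messages and a logarithmic factor in $\tau$. On grids of dimension $d\geq2$, $\Lambda_\tau$ is of order $\sqrt n+n/\tau^{d-1}$. On every graph of bounded degree, networks that are independent over time need $(n/\eps)^{1-o(1)}$ messages, essentially as many as deterministic ones. Dependent networks need only $n+\sqrt n/\eps$ on grids and expanders, up to polylogarithmic factors. The lower bounds allow randomized algorithms and messages of unlimited length, provided that the number and norms of the oracle queries, and the norms of the outputs, are bounded independently of the dimension.
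\end{abstract}

\section{Introduction}

Sensor networks, robotic teams, and decentralized learning systems all face the task of minimizing $F(z)=\frac1n\sum_{i=1}^nf_i(z)$ when $f_i$ is available only to agent $i$. Communication is often their scarcest resource. A common way to save it is to activate only a few randomly chosen links at a time.

The averaging-based subgradient method \cite{NO09} is known to converge over such random networks. The basic model draws the active links independently over time, as in randomized gossip \cite{BGPS06,LO11}. Aghajan and Touri \cite{AT20} removed the independence assumption. They proved almost sure convergence for dependent row-stochastic weights that are column-stochastic and connected in conditional expectation. They also proposed dependence as a tool for designing algorithms, and illustrated it with a token that moves through the graph. Their result is asymptotic, and it leaves the design question open: \emph{can a dependent network do something that no independent network can, and how much dependence does this take?}

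The complexity theory of non-smooth distributed optimization mostly counts communication rounds \cite{AS15,SBBLM18,KBGF24}. Since a round may use every link, it does not register the savings from activating few of them. Those savings are understood when the functions can be accessed directly. Woodworth and Srebro \cite{WS16} showed that, for $\eps\leq1/\sqrt n$ and up to logarithmic factors, the optimal number of proximal oracle calls is $n/\eps$ for deterministic methods and $n+\sqrt n/\eps$ for randomized ones. On a sparse graph, however, a random agent is far away, and reaching it may cost more than sampling saves. Token methods \cite{JRJ09,DAJJ12,Hen23,Even23} sample the agents along a random walk. Their guarantees, and the lower bound of \cite{Even23}, concern a given Markov chain and deteriorate as its mixing or hitting time grows.

In this paper, we optimize over the law of the network and the algorithm together, subject to a bound $\tau$ on the mixing time of the network. We characterize the optimal number of messages on every connected undirected graph, up to a polylogarithmic factor in that number and a logarithmic factor in $\tau$. It turns out that a \emph{short} mixing time is costly. Randomness helps only within distance about $\tau$ of a deterministic backbone, and the backbone has to be paid for in full. In particular, on graphs of bounded degree, a polynomial saving over deterministic schedules is possible only through dependence.

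The proofs build on several known ideas. The chain functions and their random rotation come from \cite{AS15,WS16}. The deterministic lower bound of \cite{WS16} hands each piece of a chain to components that are idle at the right moment. We show that this can be done from the \emph{law} of a mixing network, without seeing its realization. For the upper bound, we smooth the functions and apply accelerated variance reduction, as in \cite{WS16}. Our dynamics combines the attraction to a snapshot of \cite{AZ18} with nested gradient estimators as in \cite{ZXG18}, and our routes use the ball growing of \cite{Awe85}.

Section~\ref{sec:problem} gives the model, the main results, and their consequences. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:dynamics} analyzes the gradient dynamics, and Section~\ref{sec:synthesis} builds a network that carries it and completes the proofs. Section~\ref{sec:conclusion} lists open problems.

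\textbf{Notation and Basic Terminology:} We write $[n]\triangleq\{1,\ldots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $\G$ is a connected undirected graph on $[n]$ with $n\geq2$. Distances are graph distances in $\G$, and $B(S,r)$ is the set of agents at distance at most $r$ from an agent or a set $S$. We fix $\eps\in(0,1/6]$ and let
\[
\ell\triangleq\lceil\log_2(n/\eps)\rceil .
\]
The symbols $c$ and $C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\ell$.

For a convex $1$-Lipschitz function $f$ and $\lambda>0$, the Moreau envelope is $f^\lambda(z)\triangleq\min_y\{f(y)+\|y-z\|^2/(2\lambda)\}$, and ${\rm prox}_{\lambda f}(z)$ is the minimizer. The envelope is convex and satisfies $f-\lambda/2\leq f^\lambda\leq f$. Its gradient $(z-{\rm prox}_{\lambda f}(z))/\lambda$ is $(1/\lambda)$-Lipschitz and has norm at most one \cite[Chapter~6]{Beck17}.

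\section{Problem Formulation and Main Result}\label{sec:problem}

\subsection{General Framework}

We use the function class of \cite{AT20}, in a normalized form.

\begin{assumption}[Objective Functions]\label{as:f}
Each $f_i:\R^m\to\R$ is convex and $1$-Lipschitz, and $F=\frac1n\sum_if_i$ attains its minimum $F^*$ at a point of norm at most one.
\end{assumption}

\begin{assumption}[Random Network]\label{as:net}
The network is a sequence $\EE(1),\ldots,\EE(T)$ of random sets of ordered pairs of neighbors in $\G$. The horizon $T$ is deterministic. The law of the sequence does not depend on $m$ or on the functions.
\end{assumption}

At step $t$, agent $j$ sends one message to agent $i$ for each $(j,i)\in\EE(t)$. The messages of one step are simultaneous. The \emph{cost} of the network is
\[
M\triangleq\E\sum_{t=1}^T|\EE(t)| .
\]
Before, between, and after the steps, the agents compute free of charge. At the end, each agent $i$ outputs a vector $x_i\in\R^m$.

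\begin{assumption}[Algorithm]\label{as:alg}
The algorithm obeys the following rules.
\begin{enumerate}[(a)]
\item Agent $i$ accesses $f_i$ through an oracle which, given $z$ and $\lambda>0$, returns $f_i(z)$, the subdifferential at $z$, and ${\rm prox}_{\lambda f_i}(z)$.
\item The agents may use their labels, the graph, the whole realization of the network, and shared random numbers. Messages have arbitrary content and length.
\item The number of oracle calls and the norms of the queries and outputs are bounded by a number that depends neither on $m$ nor on the answers of the oracle. This number may be arbitrarily large.
\end{enumerate}
\end{assumption}

A network \emph{achieves accuracy $\eps$} if some such algorithm ensures $\E F(x_i)-F^*\leq\eps$ for every agent $i$, every dimension $m$, and all functions satisfying Assumption~\ref{as:f}.

We measure dependence by the uniform mixing condition: for every $t$ and every event $A$ determined by $\EE(t+\tau),\ldots,\EE(T)$,
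\begin{equation}\label{eq:mix}
\Pr(A\mid\EE(1),\ldots,\EE(t))\leq\Pr(A)+\varphi\quad\text{almost surely}.
\end{equation}
The network has \emph{mixing time at most $\tau$} if \eqref{eq:mix} holds with $\varphi=1/4$, and \emph{range at most $\tau$} if it holds with $\varphi=0$. Range one means independence over time. It includes all deterministic schedules, and it allows time-varying laws and arbitrary correlations within a step. A network whose links at time $t$ are a function of the state of a Markov chain has mixing time at most $\tau$ if any two rows of each $\tau$-step transition matrix are within total variation distance $1/4$.

\subsection{Our Contribution}

A \emph{$(K,s,R)$-packing} of $\G$ is a family of $K\geq2$ sets, each with $s\geq1$ agents, at pairwise distance at least $R$, where $R\geq1$ is an integer. We call these sets \emph{cores}, and $w\triangleq Ks/n$ is the \emph{mass} of the packing. Define
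\begin{equation}\label{eq:Lambda}
\Lambda_\tau(\G)\triangleq\max_{(K,s,R)\text{-packings}}
\begin{cases}
Rw\sqrt K,&R<\tau,\\
RwK,&R\geq\tau .
\end{cases}
\end{equation}
The two cases are the randomized and the deterministic price of serving $K$ cores, at about $R$ messages per visit. The parameter is non-increasing in $\tau$. The packing by all singletons shows that $\Lambda_\tau\geq\sqrt n$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:f}--\ref{as:alg}, the following hold for every connected undirected graph $\G$, every $\eps\in(0,1/6]$, and every integer $\tau\geq1$.
\begin{enumerate}[(a)]
\item Every network with mixing time at most $\tau$ that achieves accuracy $\eps$ has cost
\[
M\geq c\left(n+\frac{\Lambda_{4\ell\tau}(\G)}{\ell\,\eps}\right).
\]
\item Some network with range at most $24\ell\tau$ achieves accuracy $\eps$, with at most two vectors of $\R^m$ per message, at cost
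\[
M\leq C\ell^{11}\left(n+\frac{\Lambda_\tau(\G)}{\eps}\right).
\]
\end{enumerate}
\end{theorem}

The logarithmic factor in $\tau$ matters when balls grow exponentially. The next theorem treats that regime.

\begin{theorem}\label{thm:sparse}
Under the same assumptions, the following hold.
\begin{enumerate}[(a)]
\item If $\G$ has degrees at most $\Delta$, where $\Delta\geq2$, then every network with range at most $\tau$ that achieves accuracy $\eps$ has cost
\[
M\geq\frac1{144}\,\Delta^{-8k\tau}\left(\frac n\eps\right)^{1-1/k}\qquad\text{for every integer }k\geq1 .
\]
\item If $\G$ has diameter $D$, then some network with range at most $2D$ achieves accuracy $\eps$ at cost at most $C\ell^6(n+\sqrt{nD}/\eps)$. Some deterministic network does so at cost at most $C\ell^6n/\eps$.
\end{enumerate}
\end{theorem}

The upper bounds use a root agent and proximal steps, and we do not claim them for the averaging-based solver. The lower bounds do not cover networks that react to the iterates, which \cite{AT20} also allows. We now discuss three consequences.

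\textbf{1. Independent randomness gives no polynomial saving on sparse graphs}: Suppose that $\tau\log\Delta=o(\log n)$. Taking $k=\lceil(\log n/(\tau\log\Delta))^{1/2}\rceil$ in Theorem~\ref{thm:sparse}-(a) gives $M\geq(n/\eps)^{1-o(1)}$, uniformly in $\eps$. This applies to every independent gossip scheme on every graph of degree $n^{o(1)}$, whatever its activation probabilities. A deterministic network already achieves $\tilde O(n/\eps)$.

\textbf{2. On expanders, logarithmic range is necessary and sufficient}: On graphs of bounded degree and diameter $O(\log n)$, range $o(\log n)$ forces the cost $(n/\eps)^{1-o(1)}$. Range $O(\log n)$ allows $\tilde O(n+\sqrt n/\eps)$, which is optimal among all networks up to polylogarithmic factors, by Lemma~\ref{lem:any} below. For $\eps=n^{-1/2}$, dependence lowers the cost from $n^{3/2-o(1)}$ to $\tilde O(n)$.

\textbf{3. On grids, dependence and communication trade off polynomially}: Here the two parts of Theorem~\ref{thm:main} determine the cost for every $\tau$.

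\begin{example}\rm
Let $\G$ be the grid of side $n^{1/d}$ in a fixed dimension $d\geq2$. In this example, constants depend on $d$.

In a $(K,s,R)$-packing, the neighborhoods of radius $\lfloor(R-1)/2\rfloor$ of the cores are disjoint, and each has $\Omega(R^d)$ agents. Hence $K=O(n/R^d)$, which gives $R\sqrt K=O(\sqrt n)$ and $RK=O(n/R^{d-1})$. Conversely, if $\tau\leq n^{1/d}/3$, then cubes of side $\tau$ separated by gaps of width $\tau$ form a packing with $R=\tau$, $w=\Omega(1)$, and $K=\Omega(n/\tau^d)$. For larger $\tau$, we have $n/\tau^{d-1}=O(\sqrt n)$. Thus $\Lambda_\tau=\Theta(\sqrt n+n/\tau^{d-1})$.

It follows that the least cost over networks with mixing time at most $\tau$, and also over those with range at most $\tau$, is
\[
\tilde\Theta\left(n+\frac1\eps\Big(\sqrt n+\frac{n}{\tau^{d-1}}\Big)\right).
\]
For the upper bound, we apply Theorem~\ref{thm:main}-(b) with $\lfloor\tau/(24\ell)\rfloor$ if $\tau\geq24\ell$, and use a deterministic network otherwise. On the planar grid, the coefficient of $1/\eps$ falls as $n/\tau$ until $\tau$ reaches the diameter. From then on, the grid is as good as the complete graph, up to polylogarithmic factors.
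\end{example}

\section{Relaying Information Over Random Networks}\label{sec:lower}

We first reduce the lower bounds to a property of the network alone. A \emph{journey} is a sequence of agents $i_0,i_1,\ldots,i_t$ such that, for each $l\in[t]$, either $i_l=i_{l-1}$ or $(i_{l-1},i_l)\in\EE(l)$. A \emph{relay} of length $N$ and width $u$ is a deterministic sequence of sets $U_0,\ldots,U_{N-1}$, each with $u$ agents, in which consecutive sets are disjoint. The relay \emph{reaches} agent $i$ if some journey visits $U_0,\ldots,U_{N-1}$ in this order and is at $i$ at time $T$.

\begin{lemma}\label{lem:relay}
Suppose that the network achieves accuracy $\eps$. Consider $Y$ relays of length $N$ and width $u$, no two of which have an agent in common. Then, for every agent $i$,
\[
\sum_{a=1}^Y\Pr(\text{relay $a$ does not reach }i)\leq\frac{\eps nN\sqrt Y}{u}.
\]
\end{lemma}
\pf See the Appendix. \qed

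For a $(K,s,R)$-packing with cores $C_1,\ldots,C_K$, let $r\triangleq\lfloor(R-1)/2\rfloor$ and $B_a\triangleq B(C_a,r)$. The sets $B_a$ are disjoint. A journey from another core to $C_a$ moves onto agents at each of the distances $r,r-1,\ldots,0$ from $C_a$. It therefore uses at least $r+1\geq R/2$ messages that are received in $B_a$, at distinct steps. Since $\G$ is connected, we also have $|B_a|\geq r+1$, and hence
\begin{equation}\label{eq:KR}
KR\leq2n .
\end{equation}

The next lemma does not restrict the dependence.

\begin{lemma}\label{lem:any}
If a network achieves accuracy $\eps$, then $M\geq n/4$, and $M\geq Rw\sqrt K/(111\eps)$ for every $(K,s,R)$-packing.
\end{lemma}
\pf Apply Lemma~\ref{lem:relay} with $Y=N=1$ and $u=\lfloor n/2\rfloor\geq n/3$. Every agent outside $U_0$ receives a message with probability at least $1-3\eps\geq1/2$. So $M\geq n/4$.

Now let $X_a$ be the number of messages received in $B_a$, and let $Y\triangleq\lfloor K/2\rfloor\geq K/3$. Since $\sum_a\E X_a\leq M$, the $Y$ cores with the smallest $\E X_a$ satisfy $\E X_a\leq2M/K$. Pair each of them with a different one of the remaining cores. Let $N$ be the least even integer with $N\geq16M/(KR)$. By \eqref{eq:KR}, $KR\leq8M$, so $N\leq32M/(KR)$.

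For each pair, form the relay of length $N$ that alternates between the two cores, starting with the partner of $C_a$. If this relay reaches an agent, then $X_a\geq(N/2)(R/2)$. By Markov's inequality, this has probability at most $8M/(KNR)\leq1/2$. Lemma~\ref{lem:relay} gives $Y/2\leq\eps nN\sqrt Y/s$, and so
\[
M\geq\frac{KRN}{32}\geq\frac{Rw\sqrt Y}{64\eps}\geq\frac{Rw\sqrt K}{111\eps}.
\]
\qed

To replace $\sqrt K$ by $K$, we use the fact that a mixing network is unlikely to be much more active in a region than expected.

\begin{lemma}\label{lem:tail}
Suppose that \eqref{eq:mix} holds. Let $X=\sum_tX(t)$, where $X(t)\in\{0,1\}$ is a function of $\EE(t)$. Then, for all integers $\theta\geq\tau$ and $k\geq1$,
\[
\Pr\big(X\geq(2k-1)\theta\big)\leq\left(\frac{\E X}{\theta}+\varphi\right)^k .
\]
\end{lemma}
\pf Let $T_k$ be the first time at which the partial sum of the $X(t)$ equals $(2k-1)\theta$, with $T_k=\infty$ if there is none. Markov's inequality gives $\Pr(T_1<\infty)\leq\E X/\theta$.

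If $T_k=t$ and $T_{k+1}<\infty$, then at least $2\theta$ ones occur after time $t$, and fewer than $\theta$ of them occur before time $t+\tau$. So the event $A_t\triangleq\{\sum_{l\geq t+\tau}X(l)\geq\theta\}$ occurs. We have $\Pr(A_t)\leq\E X/\theta$, and $\{T_k=t\}$ is determined by $\EE(1),\ldots,\EE(t)$. By \eqref{eq:mix},
\[
\Pr(T_{k+1}<\infty)\leq\sum_t\Pr(\{T_k=t\}\cap A_t)\leq\left(\frac{\E X}\theta+\varphi\right)\Pr(T_k<\infty).
\]
The claim follows by induction. \qed

We can now prove the main result of this section.

\begin{lemma}\label{lem:memory}
Suppose that the network satisfies \eqref{eq:mix} and achieves accuracy $\eps$. Then, for every $(K,s,R)$-packing and all integers $\theta\geq\tau$ and $k\geq1$ with $4k\theta\leq R$,
\[
M\geq\frac{\theta wK}{144\,\eps}\left(\Big(\frac\eps n\Big)^{1/k}-\varphi\right).
\]
\end{lemma}
\pf If $w/\eps<48$, the right side is at most $\theta K/3\leq RK/12\leq n/6\leq M$. So assume $w/\eps\geq48$, and let
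\[
P\triangleq\left\lfloor\frac w{12\eps}\right\rfloor-1\geq\frac w{24\eps}.
\]
Let $e_0=0$ and $e_P=T$. For $0<j<P$, let $e_j$ be the least $t$ with $\E\sum_{l\leq t}|\EE(l)|\geq jM/P$. These times are deterministic, and the steps $t$ with $e_{j-1}<t<e_j$ carry at most $M/P$ messages in expectation. Let $X_{a,j}$ be the number of these steps in which a message is received in $B_a$. Then $\sum_a\E X_{a,j}\leq M/P$ for every $j\in[P]$.

Form two disjoint groups of $\lfloor K/2\rfloor$ cores, called even and odd, and let $K'\triangleq\lceil\lfloor K/2\rfloor/2\rceil\geq K/6$. Let $U_0$ be the union of any $K'$ even cores. For $j\in[P]$, let $U_j$ be the union of the $K'$ cores with the smallest $\E X_{a,j}$ in the group with the parity of $j$. Since $\lfloor K/2\rfloor-K'+1\geq K/6$, each core $C_a\subset U_j$ satisfies
\[
\E X_{a,j}\leq\frac{6M}{KP}\leq\beta\triangleq\frac{144\,\eps M}{wK}.
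\]
The sets $U_0,\ldots,U_P$ form a relay of length $P+1\leq w/(12\eps)$ and width $K's\geq wn/6$. By Lemma~\ref{lem:relay}, it reaches agent $1$ with probability at least $1/2$.

On that event, some journey visits the sets at times $t_0\leq\cdots\leq t_P\leq T$. Let $j\geq1$ be the least index with $t_j\leq e_j$. Then $t_{j-1}\geq e_{j-1}$. So the journey goes from a core in $U_{j-1}$ to a different core $C_a\subset U_j$ using only steps in $(e_{j-1},e_j]$. At least $r+1$ of these steps deliver a message in $B_a$. Discarding the step $e_j$, we get $X_{a,j}\geq r\geq(2k-1)\theta$.

There are $PK'\leq n/(12\eps)$ possible pairs $(a,j)$. Lemma~\ref{lem:tail} and the union bound give
\[
\frac12\leq\frac n{12\eps}\left(\frac\beta\theta+\varphi\right)^k .
\]
Hence $\beta/\theta\geq(\eps/n)^{1/k}-\varphi$, which is the claim. \qed

\section{Gradient Dynamics with Nested Samples}\label{sec:dynamics}

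In the networks of the next section, a sample of $b$ agents has a price proportional to $\sqrt b$. We therefore need an accelerated method that draws a sample of size about $4^j$ only once in $2^j$ iterations, for all $j$ at once.

Let $p$ be a positive probability vector on $[n]$. Let $\Phi=\sum_ih_i$, where $h_i$ is convex and $\nabla h_i$ is $p_iL$-Lipschitz. Suppose that $\Phi$ is $\mu$-strongly convex with minimizer $z^*$, and write $\kappa\triangleq L/\mu$ and $V(z)\triangleq\Phi(z)-\Phi(z^*)$. Fix an integer $J$ with $1\leq J\leq\kappa$, and a multiple $S$ of $2^J$ with $S\geq24\sqrt{J\kappa}$. Set
\[
\eta\triangleq\frac1{2L},\qquad\alpha\triangleq\frac12\sqrt{\frac J\kappa},\qquad b_j\triangleq12J4^j,\qquad\theta_j\triangleq\frac{(1-\alpha)2^{-j}}{1-2^{-J}} .
\]
Then $\alpha+\sum_{j=1}^J\theta_j=1$ and $2^{-j-1}\leq\theta_j\leq2^{1-j}$.

A \emph{block} of level $j\in\{0,\ldots,J\}$ is an integer interval $[a2^j,(a+1)2^j)\subset[0,S)$, with $a$ an integer. Let $I_j(k)$ be the block of level $j$ that contains $k$, and let
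\[
\gamma(l,k)\triangleq\frac18\Big(1+\frac1J\big|\{j\in[J]:I_j(l)=I_j(k)\}\big|\Big)\leq\frac14 .
\]

An \emph{epoch} starts from a point $y_0$, with the convention $y_k=y_0$ for $k<0$. For $j\in[J]$, the snapshot $v_j(k)$ is the average of $y_{a-2^j+1},\ldots,y_a$, where $a=\min I_j(k)$. For $k=0,\ldots,S-1$, we compute
\begin{equation}\label{eq:dyn}
\begin{aligned}
z_k&=y_0-\frac\eta\alpha\sum_{l=0}^{k-1}\gamma(l,k)g_l,&\qquad v_0(k)&=\alpha z_k+\sum_{j=1}^J\theta_jv_j(k),\\
g_k&=\nabla\Phi(v_J(k))+\sum_{j=0}^{J-1}d_{I_j(k)},&y_{k+1}&=v_0(k)-\eta g_k .
\end{aligned}
\end{equation}
For a block $I$ of level $j<J$, the vector $d_I$ is computed once, at $k=\min I$, from a fresh batch $i_1,\ldots,i_{b_j}$ of independent samples from $p$:
\[
d_I\triangleq\frac1{b_j}\sum_{\nu=1}^{b_j}\frac{\nabla h_{i_\nu}(v_j(k))-\nabla h_{i_\nu}(v_{j+1}(k))}{p_{i_\nu}} .
\]
Both $v_j(k)$ and $v_{j+1}(k)$ are constant on $I$. The epoch returns $\bar y\triangleq\frac1S\sum_{k=1}^Sy_k$.

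The error in $d_I$ persists throughout $I$ and becomes correlated with the iterates. The weights $\gamma(l,k)$ are chosen to produce a negative term at every level that absorbs this correlation.

\begin{lemma}\label{lem:epoch}
An epoch of \eqref{eq:dyn} satisfies $\E V(\bar y)\leq V(y_0)/2$.
\end{lemma}
\pf For a block $I$ of level $j<J$ and $k\in I$, let
\[
\xi_I\triangleq d_I-\nabla\Phi(v_j(k))+\nabla\Phi(v_{j+1}(k)).
\]
Then $\zeta_k\triangleq g_k-\nabla\Phi(v_0(k))=\sum_{j<J}\xi_{I_j(k)}$. Order the blocks by their first elements, breaking ties arbitrarily. The vectors $z_a$ and $v_j(a)$ are determined by the batches of the blocks that start before $a$. Hence the $\xi_I$ are martingale differences in this order, and they are orthogonal in mean square. Let
\[
D_j(k)\triangleq\Phi(v_j(k))-\Phi(v_0(k))-\ip{\nabla\Phi(v_0(k)),v_j(k)-v_0(k)}\geq0,
\]
so that $D_0(k)=0$.

\emph{Step 1: one iteration.} Since $\nabla\Phi$ is $L$-Lipschitz and $2\ip{\nabla\Phi(v_0(k)),g_k}\geq\|g_k\|^2-\|\zeta_k\|^2$,
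\[
V(y_{k+1})\leq V(v_0(k))-\frac\eta4\|g_k\|^2+\frac\eta2\|\zeta_k\|^2 .
\]
Add the convexity inequality $V(v_0(k))\leq\ip{\nabla\Phi(v_0(k)),v_0(k)-z^*}$, with weight $\alpha$, to the identities that define the $D_j(k)$, with weights $\theta_j$. This bounds $V(v_0(k))$ and gives
\begin{equation}\label{eq:one}
V(y_{k+1})\leq\sum_{j=1}^J\theta_j\big(V(v_j(k))-D_j(k)\big)+\alpha\ip{g_k-\zeta_k,z_k-z^*}-\frac\eta4\|g_k\|^2+\frac\eta2\|\zeta_k\|^2 .
\end{equation}

\emph{Step 2: the gradient terms.} Let $G_I\triangleq\sum_{k\in I}g_k$ and $G\triangleq\sum_{k<S}g_k$. Apply the identity $2\sum_{l<k}\ip{g_l,g_k}=\|\sum_kg_k\|^2-\sum_k\|g_k\|^2$ on $[0,S)$ and on each block of level at least one. We obtain
\[
\alpha\sum_k\ip{g_k,z_k-z^*}=\alpha\ip{G,y_0-z^*}-\frac\eta{16}\|G\|^2+\frac\eta8\sum_k\|g_k\|^2-\frac\eta{16J}\sum_{|I|\geq2}\|G_I\|^2 .
\]
The first two terms on the right add up to at most $8L\alpha^2\|y_0-z^*\|^2\leq16\kappa\alpha^2V(y_0)=4JV(y_0)$. Therefore, with the last sum now over all blocks,
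\begin{equation}\label{eq:slack}
\sum_k\Big(\alpha\ip{g_k,z_k-z^*}-\frac\eta4\|g_k\|^2\Big)\leq4JV(y_0)-\frac\eta{16J}\sum_I\|G_I\|^2 .
\end{equation}

\emph{Step 3: the correlated errors.} Let $a=\min I$ and $k\in I$. If $l<a$, then a block that contains $l$ and meets $I$ contains all of $I$, so $\gamma(l,k)=\gamma(l,a)$. Thus
\[
z_k-z_a=-\frac\eta\alpha\sum_{a\leq l<k}\gamma(l,k)g_l .
\]
Each pair $l<k$ in $I$ has a smallest common block, with $l$ in its left half $H$ and $k$ in its right half. The weight $\gamma(l,k)=\gamma_H$ depends only on $H$. Since $\E\ip{\xi_I,z_a-z^*}=0$, it follows that
\[
-\alpha\sum_k\E\ip{\zeta_k,z_k-z^*}=\eta\sum_H\gamma_H|H|\,\E\ip{\Xi_H,G_H},\qquad\Xi_H\triangleq\sum_{I\supsetneq H}\xi_I .
\]
Here $H$ ranges over the left halves of blocks, and sums involving $\xi_I$ range over levels below $J$. By Young's inequality,
\[
\eta\gamma_H|H|\ip{\Xi_H,G_H}\leq\frac\eta{16J}\|G_H\|^2+\frac{\eta J}4|H|^2\|\Xi_H\|^2 .
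\]
Orthogonality gives $\E\|\Xi_H\|^2=\sum_{I\supsetneq H}\E\|\xi_I\|^2$ and $\sum_k\E\|\zeta_k\|^2=\sum_I|I|\,\E\|\xi_I\|^2$. For $I$ of level $j$, we have $\sum_{H\subsetneq I}|H|^2=\sum_{i=0}^{j-1}2^{j-i-1}4^i\leq|I|^2/2$. Hence
\begin{equation}\label{eq:noise}
\sum_k\E\Big[-\alpha\ip{\zeta_k,z_k-z^*}+\frac\eta2\|\zeta_k\|^2\Big]\leq\frac\eta{16J}\sum_I\E\|G_I\|^2+\eta J\sum_I|I|^2\,\E\|\xi_I\|^2 .
\end{equation}

\emph{Step 4: the variances.} We use the standard inequality \cite[Chapter~5]{Beck17}
\[
\|\nabla h_i(v)-\nabla h_i(x)\|^2\leq2p_iL\big(h_i(v)-h_i(x)-\ip{\nabla h_i(x),v-x}\big)
\]
with $x=v_0(k)$. For $I$ of level $j$ and every $k\in I$, it gives
\[
\E\|\xi_I\|^2\leq\frac1{b_j}\E\sum_i\frac{\|\nabla h_i(v_j(k))-\nabla h_i(v_{j+1}(k))\|^2}{p_i}\leq\frac{4L}{b_j}\E[D_j(k)+D_{j+1}(k)] .
\]
Averaging over $k\in I$ and summing over the blocks, we get
\begin{equation}\label{eq:var}
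\eta J\sum_I|I|^2\,\E\|\xi_I\|^2\leq\sum_k\sum_{j=0}^{J-1}\frac{2^{-j}}6\E[D_j(k)+D_{j+1}(k)]\leq\sum_k\sum_{j=1}^J\theta_j\E D_j(k).
\end{equation}

\emph{Step 5: summation.} By convexity, $\sum_{k<S}V(v_j(k))\leq2^jV(y_0)+\sum_{k=1}^SV(y_k)$ for $j\in[J]$. Sum \eqref{eq:one} over $k$, take expectations, and use \eqref{eq:slack}--\eqref{eq:var} and $\sum_j2^j\theta_j\leq2J$. This gives
\[
\alpha\sum_{k=1}^S\E V(y_k)\leq6JV(y_0).
\]
So $\E V(\bar y)\leq12\sqrt{J\kappa}\,V(y_0)/S\leq V(y_0)/2$. \qed

\section{Synthesis of the Random Network}\label{sec:synthesis}

Let $D\geq0$ be an integer and $\Gamma\geq1$. A \emph{$(D,\Gamma)$-routing} of $\G$ consists of:
\begin{enumerate}[(i)]
\item a root $o$ and a partition of the agents into possibly empty classes $A_1,\ldots,A_\ell$ with $|A_q|\leq2^{1-q}n$;
\item for each class, a connected subgraph $\T_q$ that contains $o$, called its \emph{backbone};
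\item for each $i\in A_q$, a walk of at most $D$ edges from $i$ to $\T_q$, called its \emph{tail}.
\end{enumerate}
We require that, for every non-empty $X\subset A_q$, the union of $\T_q$ and the tails of $X$ has at most $\Gamma2^q\sqrt{|X|}$ edges.

The network below activates the backbones on a fixed timetable. Only the tails are random, so its range is governed by $D$.

\begin{lemma}\label{lem:network}
If $\G$ has a $(D,\Gamma)$-routing, then some network with range at most $\max\{1,2D\}$ achieves accuracy $\eps$, with at most two vectors per message, at cost at most $C\ell^6(n+\Gamma/\eps)$. If $D=0$, the network is deterministic.
\end{lemma}
\pf \emph{Step 1: an ideal run.} For $i\in A_q$, let $\lambda_i\triangleq2^q\eps/(8\ell)$. The bounds on $|A_q|$ give
\[
\frac1n\sum_i\frac{\lambda_i}2\leq\frac\eps8,\qquad L_0\triangleq\frac1n\sum_i\frac1{\lambda_i}\leq\frac{16\ell}{3\eps}.
\]
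Set $p_i\triangleq1/(n\lambda_iL_0)$ and $h_i(z)\triangleq\frac1nf_i^{\lambda_i}(z)+\frac{\eps p_i}8\|z\|^2$. One oracle call gives $\nabla h_i(z)$. Section~\ref{sec:dynamics} applies with $L=6\ell/\eps$, $\mu=\eps/4$, and $\kappa=24\ell/\eps^2$. Take $J=\lceil\log_2\sqrt\kappa\rceil=O(\ell)$ and the least admissible $S$, so that $S\leq26\sqrt{J\kappa}$.

We have $\Phi\geq F-\eps/8$ and $\min\Phi\leq F^*+\eps/8$, so $F-F^*\leq V+\eps/4$. Also, $V(0)\leq F(0)-F^*+\eps/8\leq2$. By Lemma~\ref{lem:epoch}, $\lceil\log_2(8/\eps)\rceil$ consecutive epochs started at the origin return a point $x$ with
\begin{equation}\label{eq:ideal}
\E F(x)-F^*\leq\eps/2 .
\end{equation}
The probability $p_i$ is proportional to $2^{-q}$ on $A_q$. Since $|A_1\cup A_2|\geq n/2$, we have $\sum_q2^{-q}|A_q|\geq n/8$, and so
\begin{equation}\label{eq:classprob}
p(A_q)\leq16\cdot4^{-q}.
\end{equation}

\emph{Step 2: the network.} Let $\bar\sigma$ be the least positive integer with $2^{\bar\sigma}\Gamma\geq n$. Then $\bar\sigma\leq\ell$ and $2^{\bar\sigma}\leq2+2n/\Gamma$. The network is a concatenation of independent \emph{slots} of types $\sigma\in[\bar\sigma]$.

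A slot of type $\sigma<\bar\sigma$ draws $4^{\sigma-q}$ independent uniform agents from each non-empty class $A_q$ with $q\leq\sigma$. Fix a spanning tree of the union of the root and the backbones of these classes. Extend it by a breadth-first forest, grown from this tree inside the union of the tails of the drawn agents. The forest has depth at most $D$. The whole tree has at most $\sum_{q\leq\sigma}\Gamma2^q2^{\sigma-q}\leq\ell\Gamma2^\sigma$ edges.

The slot activates the fixed tree away from the root, one level per step. It then spends $D$ steps activating the forest outward and $D$ steps activating it inward. Finally, it activates the fixed tree toward the root. A slot of type $\bar\sigma$ makes the same round trip on a fixed spanning tree of $\G$, which has fewer than $\Gamma2^{\bar\sigma}$ edges. In either case, the root can send two points to the agents of the tree and collect a sum of their replies.

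The slots are arranged in \emph{frames}. Frame $f=1,2,\ldots$ contains one slot of each type $\sigma$ for which $2^\sigma$ divides $f$. The first $W$ frames therefore use at most $2\ell^2\Gamma W$ messages. The timetable is deterministic, and the random links of each slot lie in $2D$ consecutive steps. So the range is at most $\max\{1,2D\}$, and there are no random links if $D=0$.

\emph{Step 3: running the algorithm on the network.} The root carries out the ideal run. Its requests are the batches, the full gradients, and a final broadcast of $x$. The last two kinds have type $\bar\sigma$. A batch with $n_q$ samples in $A_q$ has the least type $\sigma<\bar\sigma$ such that $n_q\leq4^{\sigma-q}$ for all $q$, or type $\bar\sigma$ if there is none. In both cases $4^\sigma\leq4\sum_qn_q4^q$. By \eqref{eq:classprob}, a batch of size $b$ therefore has $\E2^\sigma\leq8\sqrt{b\ell}$.

Serve each request by the first slot of its type in a frame later than that of the previous request. The run then takes at most $W\triangleq\sum2^\sigma$ frames, where the sum is over all requests. We have
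\[
\E W\leq2^{\bar\sigma}+\Big\lceil\log_2\frac8\eps\Big\rceil\left(\frac S{2^J}\,2^{\bar\sigma}+\sum_{j=0}^{J-1}\frac S{2^j}\,8\sqrt{b_j\ell}\right)\leq C\ell^4\left(\frac n\Gamma+\frac1\eps\right).
\]
Let the network consist of $\lfloor2\E W\rfloor$ frames. Its cost is then at most $C\ell^6(n+\Gamma/\eps)$.

The variable $W$ depends only on the classes of the samples, and $\Pr(W\leq2\E W)\geq1/2$. The algorithm draws these classes in advance, independently of the network and conditioned on $W\leq2\E W$. For a batch of type $\sigma<\bar\sigma$, it uses the first $n_q$ agents of $A_q$ drawn by the serving slot. For a batch of type $\bar\sigma$, it draws the agents itself.

Given the classes, the serving slots are fixed and distinct, so the samples are independent and uniform in their classes. The run therefore has the law of the ideal run conditioned on an event of probability at least $1/2$. Since $F-F^*\geq0$, \eqref{eq:ideal} shows that its expected error is at most $\eps$.

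Finally, the queries and outputs are obtained from vectors of norm at most one by a fixed number of linear operations, whose coefficients are bounded independently of $m$. So Assumption~\ref{as:alg}-(c) holds. \qed

It remains to construct a good routing from the absence of costly packings.

\begin{lemma}\label{lem:routing}
For every integer $\tau\geq1$, the graph $\G$ has a $(12\ell\tau,\,104\ell^5\Lambda_\tau(\G))$-routing.
\end{lemma}
\pf Write $\Lambda=\Lambda_\tau(\G)$. Every packing satisfies $Rw\sqrt K\leq\Lambda$, whether or not $R<\tau$.

\emph{Step 1: clusters.} For an integer $R\geq0$, partition the agents as follows. Let $A$ be the set of remaining agents, pick $i\in A$, and take the least $j\geq0$ with
\[
|A\cap B(i,(j+1)R)|\leq2\,|A\cap B(i,jR)| .
\]
Remove the \emph{cluster} $A\cap B(i,(j+1)R)$, call $A\cap B(i,jR)$ its core, and repeat. Since $j\leq\log_2n$, each cluster lies in a ball of radius $\ell R$. Each core contains at least half of its cluster. Different cores are at distance greater than $R$. We fix one such partition for each \emph{scale} $R$.

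\emph{Step 2: the root.} Let $B(o,r_0)$ have the least radius among the balls with more than $n/2$ agents. At scale $R=\lceil r_0/\ell\rceil-1$ we have $\ell R<r_0$, so every cluster has at most $n/2$ agents. The clusters can thus be divided into two families with at least $n/4$ agents each. The unions of their cores contain a $(2,\lceil n/8\rceil,R+1)$-packing. Hence $r_0\leq4\ell\Lambda$.

For $q\in[\ell]$, call an agent \emph{$q$-far} if its distance from $o$ is at least $r_0+\lceil2^q\Lambda\rceil$. If there are $s\geq1$ such agents, then they and any $s$ agents of $B(o,r_0)$ form a $(2,s,\lceil2^q\Lambda\rceil)$-packing. So $s<2^{-q-1}n$. All other agents are within distance $3\ell2^q\Lambda$ of $o$.

\emph{Step 3: the classes.} Let $R_q$ be the largest power of two not exceeding $\min\{n,2^q\Lambda\}$. Consider the scales $1,2,4,\ldots,R_q$, of which there are at most $\ell$. At each of them, group the clusters by the power of two $s$ for which the size of the core lies in $[s,2s)$. There are at most $\ell$ groups per scale. Call a group \emph{$q$-light} if it contains fewer than $2^{-q-1}n/\ell^2$ agents.

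An agent is \emph{$q$-good} if it is not $q$-far and lies in no $q$-light group at these scales. Fewer than $2^{-q}n$ agents fail to be $q$-good, and in particular all agents are $\ell$-good. Put each agent in $A_q$ for the least $q$ such that it is $q$-good. Then $|A_q|\leq2^{1-q}n$, and $A_q\subset B(o,6\ell R_q)$.

Let $Z\triangleq8\ell^22^q\Lambda$. Consider a group of $K$ clusters, at one of these scales $R$, that is not $q$-light. It has fewer than $4sK$ agents, so $Ks/n\geq2^{-q}/(8\ell^2)$. If $K\geq2$, its cores contain a $(K,s,R)$-packing. Therefore $R\sqrt K\leq Z$, and $RK\leq Z$ if $R\geq\tau$. Both bounds also hold for $K=1$, because $R\leq2^q\Lambda$. So the number $K_R$ of clusters at scale $R$ that meet $A_q$ satisfies
\begin{equation}\label{eq:cover}
K_R\leq\frac{\ell Z^2}{R^2},\qquad\text{and}\qquad K_R\leq\frac{\ell Z}R\quad\text{if }R\geq\tau .
\end{equation}

\emph{Step 4: the routes.} In each cluster that meets $A_q$, choose a representative from $A_q$. Join each agent of $A_q$ by a shortest path to the representative of its cluster at scale $1$. This takes at most $2\ell$ edges. Join each representative at scale $R<R_q$ to the representative of its own cluster at scale $2R$, and each representative at scale $R_q$ to $o$, again by shortest paths. Each such \emph{hop of scale $R$} has at most $6\ell R$ edges.

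Let $\T_q$ consist of $o$ and all hops of scales $R\geq\tau$. It is connected, and by \eqref{eq:cover} it has at most $6\ell^3Z$ edges. The tail of an agent is its first path, followed by the successive hops of scales $R<\tau$. It ends in $\T_q$ and has at most $2\ell+12\ell(\tau-1)\leq12\ell\tau$ edges.

Let $X\subset A_q$ be non-empty. Since $|X|\leq\sqrt{n|X|}\leq\Lambda\sqrt{|X|}$, the union of the tails of $X$ has at most
\[
2\ell|X|+\sum_R6\ell R\min\{|X|,K_R\}\leq\big(2\ell\Lambda+6\ell^{5/2}Z\big)\sqrt{|X|}
\]
edges. Together with $\T_q$, this is at most $13\ell^3Z\sqrt{|X|}=104\ell^5\Lambda\,2^q\sqrt{|X|}$. \qed

\noindent{\it Proof of Theorem~\ref{thm:main}:} For part (a), take a packing that attains $\Lambda_{4\ell\tau}$. If $R<4\ell\tau$, then Lemma~\ref{lem:any} gives $M\geq\Lambda_{4\ell\tau}/(111\eps)$. Otherwise, apply Lemma~\ref{lem:memory} with $\varphi=1/4$, $k=\ell$, and $\theta=\lfloor R/(4\ell)\rfloor\geq\max\{\tau,R/(8\ell)\}$. Since $(\eps/n)^{1/\ell}\geq1/2$, we get $M\geq\Lambda_{4\ell\tau}/(4608\,\ell\eps)$. Together with $M\geq n/4$, this proves (a). Part (b) follows from Lemmas~\ref{lem:network} and~\ref{lem:routing}. \qed

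\noindent{\it Proof of Theorem~\ref{thm:sparse}:} For part (a), let $R=4k\tau$, and take a maximal set of agents at pairwise distance at least $R$. Its size $K$ is at least $n\Delta^{-R}$, because a ball of radius $R-1$ has at most $\Delta^R$ agents. If $K\geq2$, the set is a $(K,1,R)$-packing. Lemma~\ref{lem:memory} with $\varphi=0$ and $\theta=\tau$ then gives
\[
M\geq\frac{K^2}{144\,n\eps}\Big(\frac\eps n\Big)^{1/k}\geq\frac{\Delta^{-2R}}{144}\Big(\frac n\eps\Big)^{1-1/k}.
\]
If $K=1$, then $n\leq\Delta^R$ and the claimed bound is at most $1/(144\eps)$. It follows from Lemma~\ref{lem:any} applied to the packing by all singletons.

For part (b), put all agents in $A_1$ and fix a breadth-first tree of $\G$. First, let the backbone be its root, and let the tails be the tree paths. The tails of $X$ cover at most $\min\{n,D|X|\}\leq\sqrt{nD|X|}$ edges, so this is a $(D,\sqrt{nD})$-routing. Second, letting the backbone be the whole tree gives a $(0,n)$-routing. Lemma~\ref{lem:network} yields the two claims. \qed

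\section{Conclusion and Future Research}\label{sec:conclusion}

We showed that dependence over time is a resource in distributed convex optimization. For networks that do not react to the objective, the packing parameter \eqref{eq:Lambda} describes its value on every connected undirected graph, up to a polylogarithmic factor in the cost and a logarithmic factor in the mixing time. On grids of dimension at least two and on bounded-degree expanders, dependence saves a factor of $n^{1/2-o(1)}$ in messages at accuracy $n^{-1/2}$.

We have not optimized the logarithmic factors. Because of the factor lost in $\tau$, our bounds do not determine the optimal cost of independent networks on all graphs of large degree. Directed graphs and networks that react to the iterates also remain open. So does the question of whether a protocol without a root or knowledge of the graph can attain the same trade-off.

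\appendix
\section*{Appendix}

\noindent{\it Proof of Lemma~\ref{lem:relay}:} The functions and the rotation argument are adapted from \cite{WS16}. Denote the sets of relay $a$ by $U_{a,0},\ldots,U_{a,N-1}$. Let $\{\omega_{a,j}:a\in[Y],\,j\in[N]\}$ be a uniformly random orthonormal family in $\R^m$, independent of the network and of the random numbers of the algorithm. Put $y_{a,0}(z)\triangleq(YN)^{-1/2}$, and $y_{a,j}(z)\triangleq\ip{\omega_{a,j},z}$ for $j\in[N]$. For a small $\delta>0$, let $\psi(t)\triangleq\max\{|t|-\delta,0\}$ and
\[
f_i(z)\triangleq\frac1{\sqrt N}\sum_{(a,j):\,i\in U_{a,j}}\psi\big(y_{a,j}(z)-y_{a,j+1}(z)\big).
\]
An agent belongs to at most one relay, and never to two consecutive sets. So $f_i$ involves at most $N$ of the vectors, each in only one term. Hence it is convex and $1$-Lipschitz. Moreover, $F\geq0$, and $F$ vanishes at the unit vector $(YN)^{-1/2}\sum_{a,j}\omega_{a,j}$. Thus Assumption~\ref{as:f} holds with $F^*=0$.

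Say that agent $i$ \emph{knows} $\omega_{a,j}$ at time $t$ if some journey visits $U_{a,0},\ldots,U_{a,j-1}$ in this order and is at $i$ at time $t$. Knowledge depends only on the network. It persists over time and passes along messages. For each term of $f_i$, agent $i$ knows either all of its vectors or none of them.

Consider a modified run in which, after step $t$ and before step $t+1$, the oracle of agent $i$ omits the terms whose vectors the agent does not know at time $t$. Fix the realization of the network and the random numbers of the algorithm. By induction on $t$, everything that an agent has seen in the modified run is a function of the vectors that it knows.

Given those vectors, each unknown vector $\omega$ is uniform on the unit sphere of a subspace of dimension at least $m-YN$. Let $Q$ be the bound in Assumption~\ref{as:alg}-(c). For any query or output $z$ of the agent, Chebyshev's inequality gives
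\[
\Pr\big(|\ip{\omega,z}|\geq\delta/2\big)\leq\frac{4Q^2}{\delta^2(m-YN)} .
\]
The numbers of agents, times, oracle calls, and vectors are bounded independently of $m$. So, for large $m$, with probability at least $1-\delta$, all these inner products are smaller than $\delta/2$ in absolute value.

On this event, the omitted terms vanish in a neighborhood of each query $z$, so they do not affect the value or the subdifferential. The modified proximal point differs from $z$ by a combination of known vectors, so the omitted terms vanish there too. Since they are non-negative, it is also the true proximal point. The true and the modified runs therefore coincide on this event.

If relay $a$ does not reach $i$, then agent $i$ does not know $\omega_{a,N}$ at time $T$. On the event above, $|y_{a,N}(x_i)|<\delta/2$, and the triangle inequality gives
\[
\sum_{j=0}^{N-1}\psi\big(y_{a,j}(x_i)-y_{a,j+1}(x_i)\big)\geq(YN)^{-1/2}-(N+1)\delta .
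\]
Each of these terms has weight $u/(n\sqrt N)$ in $F$. The guarantee of the algorithm holds for every orthonormal family, and hence also on average. So
\[
\eps\geq\frac u{n\sqrt N}\Big((YN)^{-1/2}-(N+1)\delta\Big)\sum_{a=1}^Y\big(\Pr(\text{relay $a$ does not reach }i)-\delta\big).
\]
The probabilities on the right depend on neither $m$ nor $\delta$. Letting $\delta\to0$ completes the proof. \qed

\end{document}
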